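# Tight Algebraic Lower Bounds for Cost Based Filtering of Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fahle and Sellmann showed that one filtering pass over a knapsack constraint with the Dantzig bound $U_1$ or the Martello–Toth bound $U_2$ takes linear time once the $n$ items are sorted. We prove three limits on improving this result. They hold for deterministic algebraic computation trees on integers of unrestricted size, and they also apply to every stronger sound filter.

First, a single pass needs time $\Theta(n\log n)$, even if the weights are known in advance. In this model, that answers a question of Fahle and Sellmann. Second, a pass with the stronger bound $U_3$ needs $\Theta(n\log n)$ even if the outcomes of arbitrary polynomial tests on three items at a time are supplied for free. Tests on four items make it linear. Third, reaching relaxed $U_1$- or $U_2$-consistency, the fixpoint of the passes, needs $\Theta(n\log n)$ even with free tests on any constant number of items.

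**Keywords:** constraint programming, knapsack constraints, cost based filtering, relaxed consistency, algebraic computation trees.

## 1 Introduction

Cost based filtering removes a value from the domain of a variable when an upper bound shows that no improving solution uses it. A knapsack constraint has $2n$ values, and each of them can be examined by a binary search. Fahle and Sellmann [7] replaced these searches by one linear sweep through the items, presorted by weight and by efficiency.

Their work leaves three natural targets. One could try to avoid the sorting, to use a stronger bound, or to compute a fixpoint in the time of one sweep. We determine the algebraic complexity of these tasks.

### 1.1 Passes and Relaxed Consistency

An *instance* consists of positive integer weights $w_i$ and profits $p_i$ for $1\le i\le n$, an integer capacity $C$, and an integer bound $B$. A vector $x\in\{0,1\}^n$ is *improving* if $w^Tx\le C$ and $p^Tx>B$.

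A *domain* is a product $D=D_1\times\dots\times D_n$ with $D_i\subseteq\{0,1\}$. The *values* of a nonempty domain are the pairs $(i,b)$ with $b\in D_i$. Item $i$ is *free* if $D_i=\{0,1\}$. We write $D[i=b]$ for $D$ with $D_i$ replaced by $\{b\}$.

**Definition 1.1** *Let $U$ be an upper bound on the profit attainable in a domain.*

1. *A value $(i,b)$ is $U$-supported in $D$ if $\lfloor U(D[i=b])\rfloor>B$.*
2. *A filter maps an instance and a domain $D$ to a domain $D'\subseteq D$ that contains all improving vectors of $D$.*
3. *It performs a $U$-pass if every value of $D'$ is $U$-supported in $D$.*
4. *It enforces $U$-consistency if every value of $D'$ is $U$-supported in $D'$.*

The last notion is the relaxed consistency of [7]. A filter may remove more values than required. Our lower bounds therefore cannot be avoided by moving to a stronger bound that is easier to handle.

### 1.2 Three Limits of the Linear Sweep

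We use the bounds $U_3\le U_2\le U_1$ recalled in Section 2.1. A preprocessing is *$g$-local* if it supplies the outcomes of polynomial tests that involve at most $g$ items each. The number of tests is unlimited. Sorting by weight and by efficiency is 2-local.

**A single call.** Section 2.4 of [7] leaves open whether $O(n\log n)$ can be improved for $U_1$ or $U_2$ when the filter is called only once. It cannot, even for fixed weights. This also covers column generation, where only the profits change.

**A stronger bound.** For $U_3$, the algorithm in [7] returns to binary search. No 3-local preprocessing removes the resulting logarithm, but a 4-local one does. If just the two orderings are given, the cost depends on the ratio $R$ of the largest to the smallest weight. For $R=n^2$ it is $\Theta(n\log\log n)$.

**The fixpoint.** Theorem 3.1 of [7] is worded as achieving relaxed $U_2$-consistency in linear time, but its algorithm performs one pass. We show that $\Omega(n)$ passes can be necessary. Moreover, no algorithm reaches consistency in linear time after $g$-local preprocessing with $g=o(\log n)$. We give an $O(n\log n)$ algorithm.

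| Task | Given for free | Methods of [7] | This paper |
|---|---|---|---|
| $U_1$-, $U_2$- or $U_3$-pass | anything computed from $w$ and $C$ | $O(n\log n)$ | $\Theta(n\log n)$ |
| $U_3$-pass | any 3-local preprocessing | $O(n\log n)$ | $\Theta(n\log n)$ |
| $U_3$-pass, $n^2\le R\le 2^n$ | both orderings | $O(n\log n)$ | $\Theta(n\log\log R)$ |
| $U_3$-pass | a suitable 4-local preprocessing | $O(n\log n)$ | $O(n)$ |
| $U_1$- or $U_2$-consistency | any $O(1)$-local preprocessing | $O(n^2)$, by iteration | $\Theta(n\log n)$ |

Table 1: Worst case time per call.

The lower bounds concern deterministic algorithms that access the data by arithmetic and comparisons. They do not cover bit manipulation or radix sorting of the input, and the hard instances use large integers.

Section 2 reviews the bounds and earlier work, and fixes the model. Section 3 proves the lower bounds. Section 4 gives the matching algorithms, and Section 5 states what remains open.

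## 2 Preliminaries

### 2.1 Upper Bounds for Knapsack Problems

The *efficiency* of item $i$ is $e_i=p_i/w_i$. If the items fixed to 1 in $D$ exceed the capacity, all bounds are $-\infty$. Otherwise we add free items by decreasing efficiency, breaking ties by index. The first one that does not fit is the *critical item* $s$. If there is none, all bounds equal the packed profit.

Otherwise, let $P$ be the profit packed before $s$, including the fixed items, and let $\bar c$ be the capacity left. Let $\lambda_0$ and $\lambda_1$ be the efficiencies of the free successor and the free predecessor of $s$. Put

$$U_1=P+\bar c\,e_s,\qquad U^0=P+\bar c\,\lambda_0,\qquad U^1=P+p_s-(w_s-\bar c)\lambda_1 .$$

Without a successor we set $\lambda_0=0$, and without a predecessor $U^1=-\infty$. Then

$$U_2(D)=\max(U^0,U^1),\qquad U_3(D)=\max_{b\in\{0,1\}}U_1(D[s=b]).$$

See [16, Ch. 2] for the origins of these bounds and for the inequalities

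$$U_1(D[s=b])\le U^b(D)\le U_1(D).\tag{1}$$

The bound $U_1(D)$ is the optimum of the linear relaxation, so it cannot increase when $D$ shrinks. We write $x(D)$ for the greedy solution attaining it. Only the critical item can be fractional in $x(D)$.

### 2.2 Earlier Reduction Techniques and Lower Bounds

Ingargiola and Korsh [10] perform a $U_1$-pass in quadratic time, and Martello and Toth [15] a $U_2$-pass in $O(n\log n)$. Dembo and Hammer [5] need only linear time but use a weaker test. The bound $U_1$ itself is computable in linear time without sorting [1].

After [7], Katriel et al. [11] gave an incremental filter that is sublinear in expectation on several distributions, with unchanged worst case. Malitsky et al. [14] extended it to bounded knapsacks. The difference between a pass and a fixpoint has been studied for other constraints [4, 12].

Dobkin and Lipton [6] and Ben-Or [2] proved quadratic lower bounds for solving the real knapsack problem exactly. Those results do not apply to filters based on relaxations, for which we know of no earlier superlinear bound on the tasks in Table 1. Lower bounds for presorted geometric inputs go back to Seidel [17]; see [9] for recent work on that setting.

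### 2.3 The Model of Computation

An algebraic computation tree uses real constants and the operations $+,-,\times,/$, and it branches on signs. Its leaves carry the output, and its time is its height. The tree may depend on $n$ and on the input domain. We require correctness on integer instances only.

**Definition 2.1** *A $g$-local preprocessing specifies, for each $n$, a finite list of polynomials. Each depends only on $C$, $B$, and the weights and profits of at most $g$ items. A filter using it may choose a different tree for every vector of signs of these polynomials.*

Thus the signs, and all discrete structures built from them, are free. Numbers such as prefix sums are computed within the call. The two orderings are given by the signs of $w_i-w_j$ and $p_iw_j-p_jw_i$. The convex layers of the points $(w_i,p_i)$ are 3-local.

### 2.4 Counting Components on Integer Inputs

Ben-Or [2] proved that a subset of $\mathbb R^d$ decided by a tree of height $h$ has at most $2^{O(h+d)}$ connected components. Yao [18] and Lubiw and Rácz [13] transferred such bounds to integer inputs by scaling. We derive the version of their argument that we need.

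**Definition 2.2** *A separation consists of*

- *a compact set $X\subseteq\mathbb R^d$, $d\le n$, whose membership test takes $O(n)$ operations,*
- *a wall $W\subseteq X$, and*
- *a finite set $Y$ of interior points of $X$ that lie in distinct components of $X\setminus W$.*

*A tree with input $(N,u)$ distinguishes $Y$ from $W$ if the following holds for some $\delta>0$ and infinitely many positive integers $N$. For all $u\in\mathbb Z^d$, it accepts if $u/N$ is within distance $\delta$ of $Y$, and it rejects if $u/N$ is within distance $\delta$ of $W$.*

Consider such a tree, of height $h$. Carrying numerators and denominators separately removes divisions at a constant factor. Each test is then a polynomial $f(N,u)$, and we ignore tests that are identically zero. As $N$ grows, $f(N,N\xi)/N^{\deg f}$ converges to a nonzero polynomial $f^*(\xi)$.

Move each point of $Y$ inside $X$, by less than $\delta/2$, so that no $f^*$ vanishes there. The ball of radius $\delta/2$ around an original point misses $W$, since otherwise some input would be both accepted and rejected. Hence sufficiently small moves keep the points in their components.

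Choose $\eta>0$ with $|f^*(y)|>2\eta$ for all tests $f$ and all $y\in Y$. For a leaf $\ell$ reached through tests $f_i$ with signs $\varepsilon_i\in\{-1,1\}$, put

$$X_\ell=\{\xi\in X:\ \varepsilon_if_i(N,N\xi)\ge\eta N^{\deg f_i}\text{ for all }i\}.$$

Fix a sufficiently large $N$ as in the definition. Every $y\in Y$ lies in some $X_\ell$. Rounding $N\xi$ changes $f_i$ by $O(N^{\deg f_i-1})$, uniformly on $X$. So for every $\xi\in X_\ell$ the integer input $(N,\lfloor N\xi\rfloor)$ reaches $\ell$.

If $X_\ell$ meets $Y$, then $\ell$ accepts, and so $X_\ell$ misses $W$. The points of $Y\cap X_\ell$ therefore lie in distinct components of $X_\ell$. By Ben-Or's theorem there are at most $2^{O(h+n)}$ of these. There are also only $2^{O(h)}$ leaves. This proves

**Lemma 2.3** *A tree that distinguishes $Y$ from $W$ has height at least $c_0\log|Y|-O(n)$, for an absolute constant $c_0>0$.*

Below, the data of an instance are rational constants plus integer linear forms in a parameter $\xi$. We take $\xi=u/N$, with $N$ a multiple of all denominators, and multiply the data by $N$. The resulting integer instance is built from $(N,u)$ with $O(n)$ operations.

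Scaling preserves improving vectors and inequalities $U<B$, so we argue with the unscaled data. "Near" means within a sufficiently small distance $\delta$, and $n$ is assumed large.

## 3 Lower Bounds for Knapsack Filters

All constructions use the parabola $\varphi(y)=2ny-y^2$ and its increments
$$\rho_k=\varphi(k)-\varphi(k-1)=2n-2k+1 .$$

### 3.1 A Single Call

Let $n=2m$; for odd $n$, add an item fixed to 0. Put $\Gamma=2n^2$ and $\gamma=1/(16n)$. We use two kinds of free items:

- items $a_1,\dots,a_m$, where $a_k$ has weight $k$ and profit $\Gamma+\varphi(k)-\gamma$;
- $m$ unit items of weight 1, with profits $\xi_1,\dots,\xi_m$.

Let $C$ be the total weight of the $a_k$, and let $B$ be their total profit minus $\Gamma$. Here we scale only the profits and $B$, so the weights and $C$ are constants.

Write $\rho=(\rho_1,\dots,\rho_m)$, and let $S_k(\xi)$ be the sum of the $k$ largest coordinates of $\xi$. Define

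$$X=\{\xi\in[1,2n]^m:\|\xi\|^2\le\|\rho\|^2+\tfrac14\},$$
$$W=\{\xi\in X: S_k(\xi)\le\varphi(k)-2\gamma\text{ for some }k\}.$$

Let $Y$ consist of the $m!$ permutations of $\rho$. They are interior to $X$ and satisfy $S_k=\varphi(k)$.

To see that this is a separation, take $\xi\in X\setminus W$ and sort it decreasingly into $\xi'$. Summation by parts gives

$$\langle\xi',\rho\rangle=\sum_{k<m}(\rho_k-\rho_{k+1})S_k(\xi)+\rho_mS_m(\xi)>\|\rho\|^2-2\gamma\rho_1 .$$

Hence $\|\xi'-\rho\|^2<\frac14+4\gamma\rho_1<1$. So $X\setminus W$ is covered by the open unit balls around the points of $Y$. These balls are disjoint, because their centres are at least $2\sqrt2$ apart.

The items $a_k$ are more efficient than the unit items. If $a_k$ is excluded, the greedy solution packs the other $a_j$ and the $k$ best unit items. It is integral and has profit
$$B+S_k(\xi)-\varphi(k)+\gamma .$$

Near $Y$ all these solutions are improving, so a filter must keep every value $(a_k,0)$. Near $W$ one of these profits is below $B$, so a $U_1$-pass must remove one of the values. Lemma 2.3 gives the lower bound $c_0\log m!-O(n)$. Every $U_2$- or $U_3$-pass is also a $U_1$-pass, and we obtain

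**Theorem 3.1** *An algebraic computation tree that performs a $U_1$-, $U_2$- or $U_3$-pass has height $\Omega(n\log n)$. This holds even for one fixed weight vector and capacity for each $n$.*

In particular, filtering with Dantzig's bound is asymptotically more expensive than computing it.

### 3.2 A Family of Hard Choice Points

The preceding instances become easy after sorting. We now hide the difficulty in long sums of weights. There are four kinds of items:

- *Blocks* $z\in Z$ have weights and profits to be chosen later.
- Each *probe* $a\in A$ has a set $T_a\subseteq Z$ and two parameters $y_a,v_a$. For a constant $\Gamma$, its data are
$$w_a=w(T_a)+y_a,\qquad p_a=\Gamma+p(T_a)+v_a .$$
- *Anchors* are fixed to 1 in the input domain $D$. All other items are free.
- The remaining items, at least $m$ of them, form the *ruler*. Its $k$th item has weight 1 and profit $\rho_k$.

We set $C=w(A)$ and $B=p(A)-\Gamma$, and then add the total weight and profit of the anchors. Anchors thus cancel from all comparisons with $C$ and $B$, and we omit them from these. Packing exactly $A$ is improving.

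The *frame* $\theta$ is the vector consisting of $\Gamma$ and the data of the blocks and anchors. Its entries are positive, and we always require

$$2n<e_z\quad\text{and}\quad 2e_z<\frac{\Gamma}{w(Z)+n}\qquad(z\in Z).\tag{2}$$

Choose an integer $\kappa\ge1$ and integers $\alpha_a\ge0$ with $\alpha_a+\kappa\le m$. The parameter $\xi=(y_a,v_a)_{a\in A}$ ranges over the set $X$ given by

$$\alpha_a+\tfrac14\le y_a\le\alpha_a+\kappa-\tfrac14,\qquad \bigl|v_a-\varphi(y_a)+\tfrac18\bigr|\le\tfrac1{16}.$$

In particular $v_a>0$ and $y_a<n$. By (2), every probe is more than twice as efficient as every block, and the blocks precede the ruler.

Let $Y$ consist of the points of $X$ with $y_a\in\mathbb Z+\frac12$ and $v_a=\varphi(y_a)-\frac18$ for all $a$. Let $W$ consist of those with $y_a\in\mathbb Z+\frac1{64n}$ for some $a$. Two points of $Y$ differ in some $y_a$, and a wall value lies between these coordinates. So we have a separation with $|Y|=\kappa^{|A|}$.

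**Near the wall, some probe can be left out.** Suppose $y_a=k+\frac1{64n}$. In the solution $A$, replace $a$ by $T_a$ and the first $k$ ruler items. The weight is then below $C$. The profit is $B+\varphi(k)-v_a\ge B+\frac1{32}$, because $\varphi(k)\ge\varphi(y_a)-\frac1{32}$. This vector stays improving nearby, so every filter keeps $(a,0)$.

**Near $Y$, leaving out $a$ requires a block outside $T_a$.** More precisely,

$$U_1(E)<B\quad\text{if }E\subseteq D[a=0]\text{ fixes all blocks outside }T_a\text{ to }0.\tag{3}$$

It suffices to consider the largest such $E$. Its greedy solution packs the other probes, the set $T_a$, and $y_a$ units of the ruler. At a point of $Y$ the ruler contributes $\varphi(y_a)-\frac14$, so the total is $B-\frac18$. Continuity gives (3).

Now label a leaf as accepting if its output contains none of the values $(a,0)$. Lemma 2.3 yields

**Lemma 3.2** *Fix a rational frame satisfying (2). Suppose that, for all large scale factors $N$, a tree is a filter near $X$ and removes all values $(a,0)$, $a\in A$, near $Y$. Then its height is at least $c_0|A|\log\kappa-O(n)$.*

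It remains to make the preprocessing useless. Associate with each block $z$ the unit vector $\mathbf 1_z\in\mathbb R^Z$, and with each probe $a$ the incidence vector of $T_a$. Call the construction *$g$-independent* if it has $g+1$ anchors and the vectors of any $g$ or fewer blocks and probes are linearly independent. Assume this. Let $\Theta$ be a nonempty open set of frames that is closed under multiplication by numbers $M\ge1$.

Take a polynomial $f$ of a $g$-local preprocessing. Let $q$ collect $C$, $B$, and those variables of $f$ that do not belong to the ruler. On our instances,
$$q=\Lambda\theta+\Lambda'\xi$$
for linear maps $\Lambda$ and $\Lambda'$.

The map $\Lambda$ is onto. By independence, the weights and profits of the blocks and probes occurring in $f$ can be prescribed through the block data. Anchors occurring in $f$ can be prescribed directly. An anchor that does not occur in $f$ then adjusts $C$ and $B$.

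On a scaled instance, $f$ is a polynomial in $N$ whose coefficients are polynomials in $q$. If it is identically zero, its sign is constant. Otherwise, let $f_1(q)$ be its leading coefficient, and let $f_2$ be the homogeneous part of $f_1$ of highest degree. Since $\Lambda$ is onto, $f_2\circ\Lambda$ is a nonzero polynomial.

Choose a rational $\theta\in\Theta$ at which none of these finitely many polynomials vanishes. As $M\to\infty$,

$$f_1(M\Lambda\theta+\Lambda'\xi)/M^{\deg f_1}\longrightarrow f_2(\Lambda\theta)\neq0$$

uniformly on a compact neighbourhood of $X$. Fix a large integer $M$ and use the frame $M\theta$. Every $f_1$ then has constant sign on that neighbourhood and is bounded away from zero. For large $N$, the polynomial $f$ has the same sign. We have proved

**Lemma 3.3** *Let the construction be $g$-independent, and let $\Theta$ be as above. For every $g$-local preprocessing, some rational frame in $\Theta$ makes all its signs constant for $\xi$ near $X$ and all large $N$.*

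For this frame a single tree must handle the whole family, so Lemma 3.2 applies to it.

### 3.3 Filtering with Bound $U_3$

Take blocks $z_1,\dots,z_K$. A probe of *type* $t$ has $T_a=Z\setminus\{z_t\}$. Let $\Theta$ consist of the frames satisfying (2) and

$$w_{z_t}>2\Bigl(n+\sum_{j>t}w_{z_j}\Bigr)\quad(t\le K),\qquad e_{z_t}>2e_{z_{t+1}}\quad(t<K).\tag{4}$$

This set is open, nonempty, and closed under multiplication by $M\ge1$.

Let $a$ have type $t$, and consider $D[a=0]$ near $Y$. After the other probes and $z_1,\dots,z_{t-1}$ are packed, the capacity left is
$$\bar c=y_a+\sum_{j>t}w_{z_j}<w_{z_t}/2 .$$
So $z_t$ is critical. The branch $z_t=0$ has $U_1<B$ by (3).

The predecessor of $z_t$ is more than twice as efficient as $z_t$. By (1), the branch $z_t=1$ is therefore bounded by

$$U^1\le P\le p(A)-p_a+p(T_a)=B-v_a<B .$$

Hence a $U_3$-pass removes every value $(a,0)$. We use this with two choices of parameters.

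**Arbitrary weights.** Let $K=m=\kappa=\lfloor n/4\rfloor$. Take one probe of each type, all $\alpha_a=0$, and four anchors. To check 3-independence, suppose that
$$\sum_t\mu_t\mathbf 1_{z_t}+\sum_t\nu_t(\mathbf 1-\mathbf 1_{z_t})=0$$
with at most three nonzero coefficients. Some index $t$ has $\mu_t=\nu_t=0$, and its coordinate gives $\sum_t\nu_t=0$. It follows that $\mu=\nu$. If $\nu\ne0$, then $\nu$ has at least two nonzero entries, which makes four nonzero coefficients. So the relation is trivial.

Lemmas 3.2 and 3.3 now give $\Omega(n\log n)$.

**Weight ratio at most $R$, where $n^2\le R\le2^n$.** Put
$$K=\kappa=\lfloor\tfrac18\log_2R\rfloor,\qquad m=K\lfloor n/(4K)\rfloor\ge n/8 .$$
Take no anchors. For each type take $m/K$ probes, with $\alpha_a=0,K,\dots,m-K$. Set $w_{z_t}=4^{K-t+1}n$ and $e_{z_t}=3^{K-t+1}n$, and choose $\Gamma$ large. Then (2) and (4) hold, and all weights lie between 1 and $2n\cdot4^K\le R$.

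The weights of the probes range over pairwise disjoint compact intervals that contain no other weight. For large $\Gamma$, a lighter probe is always more efficient than a heavier one. Both orderings are therefore constant near $X$. Lemma 3.2 gives $c_0m\log K-O(n)$. Altogether we have

**Theorem 3.4** *In algebraic computation trees, a $U_3$-pass needs time*

1. *$\Omega(n\log n)$ after any 3-local preprocessing;*
2. *$\Omega(n\log\log R)$ if both orderings are given and the weight ratio is at most $R$, for $n^2\le R\le2^n$.*

### 3.4 Enforcing Relaxed Consistency

Let $g\ge2$, and put
$$K=\Bigl\lfloor \frac n{2(g+1)}\Bigr\rfloor-1,\qquad m=\kappa=\lfloor n/2\rfloor .$$
Take $g+1$ anchors and $K$ disjoint groups $G_1,\dots,G_K$ of $g$ blocks each. For $1\le t\le K$, probe $a_t$ has $\alpha_{a_t}=0$ and the block set $T_t=G_1\cup\dots\cup G_t$. We put $T_0=\emptyset$.

Let $\Theta$ consist of the frames satisfying (2) and

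$$w_z>2\bigl(w(T_{t-1})+n\bigr)\qquad(z\in G_t).\tag{5}$$

Again $\Theta$ is open, nonempty, and closed under multiplication by $M\ge1$.

The construction is $g$-independent. A nontrivial linear relation must involve a probe. If $a_t$ is the last probe involved, the relation must also involve all $g$ blocks of $G_t$.

Let $\xi$ be near $Y$, and let a filter return a $U_1$-consistent domain $D'$. This domain is nonempty, since it contains the solution $A$. We show by downward induction on $t$ that $D'$ fixes $a_{t+1},\dots,a_K$ to 1 and all blocks outside $T_t$ to 0. For $t=K$ there is nothing to prove.

Assume the statement for some $t\ge1$. By (3) and consistency, $(a_t,0)$ is not a value of $D'$. So $a_t$ is fixed to 1.

Now put $\lambda=\Gamma/(w(T_{t-1})+n)$. The probes $a_1,\dots,a_{t-1}$ have efficiency above $\lambda$. By (2), all blocks and ruler items have efficiency below $\lambda$. Suppose that $(z,1)$ is a value of $D'$ for some $z\in G_t$. Every solution $x$ of the linear relaxation of $D'[z=1]$ satisfies

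$$\begin{aligned}
p^Tx&\le p^Tx+\lambda(C-w^Tx)\\
&=p(A)+\sum_{a\in A}(p_a-\lambda w_a)(x_a-1)+\sum_{j\notin A}(p_j-\lambda w_j)x_j\\
&\le p(A)+p_z-\lambda w_z\;<\;p(A)+\Gamma-2\Gamma\;=\;B .
\end{aligned}$$

Here $p_z<\Gamma$ follows from (2), and $\lambda w_z>2\Gamma$ from (5). This contradicts consistency and completes the induction.

So $D'$ contains no value $(a,0)$. Lemmas 3.2 and 3.3 give the lower bound $c_0K\log\kappa-O(n)$. For any bound $U\le U_1$, a $U$-consistent domain is $U_1$-consistent. This proves

**Theorem 3.5** *Let $U\le U_1$ be an upper bound, and let $2\le g=o(\log n)$. In algebraic computation trees, enforcing $U$-consistency needs time $\Omega((n\log n)/g)$ after any $g$-local preprocessing. In particular, it needs $\Omega(n\log n)$ when both orderings are given.*

The same instances show how slowly repeated passes converge. Take $g=2$ and $\xi\in Y$. Give all blocks efficiency $e=3n$, and number them group by group. Choose $\Gamma$ so large that heavier probes are less efficient. Every probe $a$ satisfies

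$$p(A)-p_a+ew_a=B+ey_a-v_a\ge B+1.\tag{6}$$

Suppose that the current domain contains the solution $A$, and that $a_1,\dots,a_t$ and all blocks in $T_t$ are free.

- If we exclude a probe $a_u$ with $u<t$, the critical item and its successor are the two blocks of $G_{u+1}$. So $U^0$ equals the quantity in (6) for $a=a_u$.
- If we include a block of $T_t$, the heaviest free probe $a$ becomes critical and its successor is a block. Again $U^0$ equals the quantity in (6).

The opposite values are supported by the solution $A$. Removing the $U_2$-unsupported values therefore leaves $a_1,\dots,a_{t-1}$ and $T_t$ free. After $K-1$ passes $a_1$ is still free, so the domain is not even $U_1$-consistent.

**Corollary 3.6** *A filter that removes only values that are $U_2$-unsupported in its input domain can need $\Omega(n)$ applications to reach $U_1$- or $U_2$-consistency.*

## 4 Matching Algorithms

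Number the free items of $D$ as $1,\dots,k$ by decreasing efficiency, and let $\sigma_j=w_1+\dots+w_j$. Let $c$ be the capacity left by the fixed items. We may assume $c\ge0$, since otherwise the filter returns the empty domain.

For $t\ge0$, let $\operatorname{pos}(t)$ be the index $j$ with $\sigma_{j-1}\le t<\sigma_j$, or $k+1$ if $t\ge\sigma_k$. The index $k+1$ means that there is no critical item. With $s=\operatorname{pos}(c)$, the critical item of $D[i=b]$ is

$$\begin{cases}\operatorname{pos}(c+w_i)&\text{if }i\le s,\ b=0,\\ \operatorname{pos}(c-w_i)&\text{if }i\ge s,\ b=1,\\ s&\text{otherwise.}\end{cases}\tag{7}$$

A negative argument means that the subproblem is infeasible.

### 4.1 A Faster Pass with Bound $U_3$

The sweep of [7] finds all positions (7) in linear time, by merging the numbers $c\pm w_i$ with the prefix sums. Let $j$ be the critical item of $D[i=b]$. We still need $U_1(D[i=b][j=b'])$ for both $b'$.

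For each of the four pairs $\beta,\beta'\in\{0,1\}$, put
$$t=c+(\beta-b)w_i+(\beta'-b')w_j .$$
Check whether $t\ge0$ and the greedy solution on the free items with capacity $t$ has $x_i=\beta$ and $x_j=\beta'$. If so, resetting these two coordinates to $b$ and $b'$ gives the greedy solution of the subproblem.

If the subproblem is feasible, some pair passes this check: let $\beta$ and $\beta'$ record whether $i$ and $j$ precede its critical item, with both equal to 1 if there is none. Given $\operatorname{pos}(t)$ and the prefix sums of weights and profits, the check and the bound take constant time.

It therefore suffices to locate $O(n)$ numbers $t$. Those with $\beta=b$, with $\beta'=b'$, or with $j=s$ belong to a constant number of lists that are sorted by the weight ordering. Merging locates them in linear time.

The others have the form $\tau\pm w_j$, where $\tau=c\pm w_i$ is one of the at most $n+1$ arguments in (7) and $j=\operatorname{pos}(\tau)$. We treat $\tau+w_j$; the other sign is symmetric. For fixed $j$, these numbers are available in sorted order and lie in $[\sigma_j,\sigma_j+w_j)$. Locate the first by a doubling search [3] from $\sigma_j$, and each further one by a doubling search from the previous position. A search that passes $d$ prefix sums costs $O(\log(2+d))$.

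We bound how often a fixed prefix sum $\sigma_l$ is passed. It is passed at most once for each $j$, and only if $d_j=\sigma_l-\sigma_j$ satisfies $0\le d_j<w_j$. If $j'<j$ both satisfy this, then
$$d_{j'}\ge d_j+w_j\ge\max(2d_j,w_{\min}).$$
All these distances are below $w_{\max}$, so there are at most $2+\log_2R$ such indices.

The at most $n+1$ searches thus pass $O(n\log R)$ prefix sums in total. By concavity of the logarithm, they cost $O(n\log\log R)$ for $R\ge4$. They never cost more than $O(n\log n)$.

Alternatively, sort all numbers $\mu w_i+\nu w_j$ with $\mu,\nu\in\{-1,0,1\}$ in advance, and store their ranks. Each comparison involves at most four items. During a call, the $O(n)$ required ranks are integers of size $O(n^2)$. We radix sort them in linear time, and one merge locates all numbers $t$. Hence we have

**Theorem 4.1** *Given both orderings, a $U_3$-pass takes time $O(n\min\{\log n,\log\log R\})$ on instances with weight ratio at most $R$, where $R\ge4$. After a 4-local preprocessing that takes time $O(n^2\log n)$, it takes time $O(n)$ on all instances.*

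Both bounds of Theorem 3.4 are therefore tight, and its locality 3 cannot be raised.

### 4.2 Relaxed Consistency for Bounds $U_1$ and $U_2$

We first verify that $U_2$, like $U_1$, is monotone. Let $E\subseteq D$. We may assume that $E$ is feasible and that $D$ has a critical item $s$; the other cases are immediate.

If $s$ is not critical in $E$, then $x_s(E)$ is integral. So $U_2(E)\le U_1(E)\le U_3(D)\le U_2(D)$.

If $s$ is critical in $E$, let $\lambda_b$ and $\lambda_b'$ be the neighbouring efficiencies in $D$ and $E$. We have $\lambda_0'\le\lambda_0$ and $\lambda_1'\ge\lambda_1$. A missing predecessor in $E$ gives $U^1(E)=-\infty$ and needs no argument. Let $x\in E[s=b]$ pack the free items before $s$ and none after it. The slack $C-w^Tx$ is nonnegative for $b=0$ and negative for $b=1$. Thus

$$U^b(E)=p^Tx+\lambda_b'(C-w^Tx)\le\max_{x'\in D[s=b]}\bigl(p^Tx'+\lambda_b(C-w^Tx')\bigr)=U^b(D).$$

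This establishes monotonicity.

Now let $U\in\{U_1,U_2\}$. For a feasible domain $E$, let $Q(E)$ consist of its critical item and the free neighbours of that item. It is empty if there is no critical item. These items play the role of watched literals [8]. Fixing any other item at its greedy value changes none of the quantities in Section 2.1. Together with monotonicity, this gives

**Lemma 4.2** *Let $E\subseteq D$ with $U(E)\ge B+1$, and let $j\notin Q(E)$. Fixing $j$ to $x_j(E)$ leaves $U(E)$, $Q(E)$ and $x(E)$ unchanged. Consequently, the value $(j,x_j(E))$ is supported in $D$.*

Our algorithm works in rounds, each of which examines at most twelve items. All indices refer to the current domain $D$.

1. If $U(D)<B+1$, return the empty domain. If there is no critical item, go to step 4.
2. Let $a$ be a heaviest item among $1,\dots,s$, and let $z$ be a heaviest item among $s,\dots,k$. Test both values of $a$ and of $z$. If one is unsupported, remove it and return to step 1.
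3. Put $l=\operatorname{pos}(c-w_z)$ and $r=\operatorname{pos}(c+w_a)$. Test both values of every free item within two positions of $l$ or $r$. If one is unsupported, remove it and return to step 1.
4. Remove simultaneously all values that are unsupported in $D$, and return the result $D^*$.

Only unsupported values are removed. By monotonicity, no improving vector and no consistent subdomain is lost. We must show that $D^*$ is consistent.

Suppose that step 4 is reached from step 3. Since $(z,1)$ is supported, $c-w_z\ge0$. Since $w_a,w_z\ge w_s$, we have $l<s<r$. Let $J$ be the set of free items in positions $l-1,\dots,r+1$. It has two properties.

*Both values of every item in $J$ are supported.* We tested this for $a$, for $z$, and for the items near $l$ and $r$. Any other $j\in J$ satisfies $l+3\le j\le r-3$. It lies outside $Q(D[a=0])$ and has greedy value 1 there. It also lies outside $Q(D[z=1])$ and has greedy value 0 there. Lemma 4.2 supports both of its values.

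*The set $J$ contains $Q(D)$ and every $Q(D[i=b])$.* By (7) and the choice of $a$ and $z$, the critical item $j$ of $D[i=b]$, if any, lies in $[l,r]$. Its free neighbours are $j\pm1$, unless one of these is $i$. If $i=j+1$, then (7) gives $j\le s$, so $j+2\le r+1$. If $i=j-1$, then $j\ge s$, so $j-2\ge l-1$.

If step 4 is reached from step 1, all free items fit, and $J=\emptyset$ has both properties.

Now let $E$ be $D$, or $D[i=b]$ for a supported value $(i,b)$. Consider any value $(j,b')$ removed in step 4. The first property gives $j\notin J$, and the second gives $j\notin Q(E)$. By Lemma 4.2 the value $(j,x_j(E))$ is supported, so step 4 fixes $j$ to exactly $x_j(E)$.

Applying Lemma 4.2 to these fixings one after another gives $U(E\cap D^*)=U(E)\ge B+1$. Hence $D^*$ is nonempty and consistent.

For the running time, keep the free items in a balanced tree ordered by efficiency. Each node stores the size, total weight, total profit and maximum weight of its subtree. Deleting an item, finding $a$, $z$, $l$ or $r$, and evaluating one bound each take time $O(\log n)$. Every round but the last fixes an item, and step 4 evaluates at most $2n$ bounds. We conclude

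**Theorem 4.3** *For $U\in\{U_1,U_2\}$, the largest $U$-consistent subdomain can be computed in time $O(n\log n)$ without preprocessing.*

By Theorem 3.5, this is optimal for algebraic computation trees, even against filters with $O(1)$-local preprocessing.

## 5 Conclusions

In the algebraic model, the linear time of the sweep in [7] depends on all three of its features: the items are presorted, the bound is $U_1$ or $U_2$, and only one pass is made. Dropping the sorting, moving to $U_3$, or asking for the $U_1$- or $U_2$-fixpoint each raises the worst case cost to $\Theta(n\log n)$.

Theorems 3.4 and 3.5 restrict the kind of preprocessing, not its running time. They do not exclude an $O(n\log n)$ preprocessing that tests long sums of weights and then permits linear time per choice point. Theorem 3.1 of [7], read as a statement about fixpoints, is thus ruled out for sorting and all other $O(1)$-local preprocessing, but it remains open for unrestricted preprocessing. We also leave open whether $U_3$-consistency can be enforced in time $O(n\log n)$, and whether the lower bounds extend to randomized algorithms.
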